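\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title[A sharp noise threshold for computed policies]{A sharp noise threshold for policies computed from nonconvex viscous Hamilton--Jacobi equations of $H_\infty$ type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider zero-sum differential games with a smooth autonomous Hamiltonian in which the maximizer is everywhere active and acts linearly at a quadratic cost. The minimizer computes a feedback policy with viscosity $\nu$ and plays it under isotropic noise of intensity $\theta\nu$. We determine exactly the ratios $\theta\ge0$ for which this policy is asymptotically optimal as $\nu\to0$, for all smooth data whose solutions have gradients in a given ball. If the Hamiltonian is neither convex nor concave on that ball, the only such ratio is $\theta=1$. The results apply to policy iteration with artificial viscosity on grids of size $h=o(\nu^2)$: the computed values converge, but the computed policies can lose a fixed amount on an open set of initial states.
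\end{abstract}

\maketitle

\section{Introduction}

\subsection{Settings}
We study the feedback policies produced by the viscous Hamilton--Jacobi equation
\begin{equation}\label{HJ}
\begin{cases}
\partial_t v^\nu+H(x,\nabla v^\nu)=-\frac\nu2\Delta v^\nu &\text{ in }(0,T)\times\R^d,\\
v^\nu(T,\cdot)=g&\text{ on }\R^d,
\end{cases}
\end{equation}
where $H$ need not be convex in the gradient. The policy iteration (PI) of Guo, Tran and Zhang \cite{GTZ} solves such an equation after adding viscosity that the underlying game does not have. They prove that the computed values converge, and they raise the question of how the computed policies approximate optimal ones. Optimal policies need not be unique, so we ask the question in terms of payoffs: \emph{can the computed policy be used in the original game against an opponent who knows it, and how much added viscosity does it tolerate?}

We work with the games of nonlinear $H_\infty$ control. Let $A$ be a compact subset of a Euclidean space, and let $B$ be the closed ball of radius $R$ about the origin in $\R^m$. Player I chooses $a(s)\in A$, Player II chooses $b(s)\in B$, and the state obeys
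\begin{equation}\label{SDE}
dX=\big(f(X,a)+G(X)b\big)\,ds+\sqrt\eps\,dW,\qquad X(t)=x.
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion and $\eps\geq0$. Player I minimizes, and Player II maximizes,
\[
J=\E\left[\int_t^T\Big(c(X,a)-\frac12|b|^2\Big)ds+g(X(T))\right].
\]
The functions $f$, $c$ and the $d\times m$ matrix $G$ are bounded and Lipschitz. The Hamiltonian is
\[
H(x,p)=H_0(x,p)+\max_{b\in B}\Big(p\cdot G(x)b-\frac12|b|^2\Big),\qquad H_0(x,p)=\min_{a\in A}\big(c(x,a)+p\cdot f(x,a)\big).
\]
Let $\alpha(x,p)$ be any minimizer in the definition of $H_0$. The value of the game is the viscosity solution $v^\eps$ of \eqref{HJ} with $\nu=\eps$ (see \cite{FS}). For bounded Lipschitz $g$ one has the classical estimate (see \cite{Tran} and \cite[Section 4]{GTZ})
\begin{equation}\label{VV}
\|v^\nu-v^0\|_\infty\le C\nu^{1/2}.
\end{equation}

Write $B_r$ for the open ball of radius $r$ about the origin in $\R^d$. We fix $L>0$ and assume throughout that
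\begin{equation}\label{A}
\begin{cases}
G\text{ is smooth on }\R^d\text{ and }H_0\text{ is smooth on }\R^d\times B_{L+1},\\
\text{all their derivatives are bounded there, and }R\ge(L+1)\|G\|_\infty.
\end{cases}
\end{equation}
Set $S=GG^T$ and $\cK=\R^d\times\overline B_L$. For a symmetric matrix $N$, write $N[\xi]=N\xi\cdot\xi$. Then
\[
H(x,p)=H_0(x,p)+\tfrac12S(x)[p]\qquad\text{for }|p|\le L+1.
\]
Every smooth Hamiltonian with bounded derivatives on $\R^d\times\overline B_{L+1}$ arises there from such a game: take for $G$ a large multiple of the identity, and write the concave function $H-\frac12S[p]$ as the minimum of its tangent planes.

We call $(g,T)$ \emph{admissible} if $g$ is smooth and bounded with all its derivatives, and $|\nabla v^\nu|\le L$ for all $\nu\in(0,1]$. Lemma \ref{L.reg} gives a simple sufficient condition.

\subsection{Discrete schemes and the loss of a policy}
We recall the scheme of \cite{GTZ} for the diffusion matrix $\eps I$. Let $\tau,h\in(0,1)$ with $T/\tau\in\mathbb N$. Let $\nabla^h$ and $\Delta^h$ be the centered gradient and the standard discrete Laplacian on $h\mathbb Z^d$. One chooses an artificial viscosity $\nu_h\ge0$ so that $\nu=\eps+\nu_h$ satisfies the monotonicity conditions
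\begin{equation}\label{CFL}
h\big(\|f\|_\infty+R\|G\|_\infty\big)\le\nu,\qquad d\nu\tau\le h^2.
\end{equation}
The discrete solution is given by $V(T,\cdot)=g$ and
\begin{equation}\label{scheme}
V(t-\tau,\cdot)=\Big(V+\tau H(x,\nabla^hV)+\frac{\tau\nu}2\Delta^hV\Big)(t,\cdot).
\end{equation}
The $n$-th iterate $V_n$ of PI solves the linear recursion obtained from \eqref{scheme} by freezing the two players' controls at their current policies. Both policies are then reoptimized at $\nabla^hV_n$. In particular, the next policy of Player I is $\alpha(x,\nabla^hV_n)$.

To treat these policies together with $\alpha(x,\nabla v^\nu)$, let $P:[0,T]\times\R^d\to\R^d$ be any continuous field with
\[
\rho:=\|P-\nabla v^\nu\|_\infty<1.
\]
A \emph{play} of $P$ from $(t,x)$ is a weak solution of \eqref{SDE} in which $a(s)=\alpha(X(s),P(s,X(s)))$ and $b$ is progressively measurable with values in $B$. Since $H_0$ is differentiable,
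\begin{equation}\label{env}
f(x,\alpha(x,p))=D_pH_0,\qquad c(x,\alpha(x,p))=H_0-p\cdot D_pH_0\qquad\text{for }|p|<L+1,
\end{equation}
so the choice of the minimizer does not matter. The \emph{loss} of the policy is the excess of its worst payoff over the value:
\[
\cR^\eps[P](t,x)=\sup\big\{J:\text{ plays of $P$ from }(t,x)\big\}-v^\eps(t,x).
\]
From now on,
\[
\nu\in(0,1],\qquad\eps=\theta\nu,\qquad \sg=\begin{cases}-1&\text{if }0\le\theta<1,\\ 1&\text{if }\theta\ge1.\end{cases}
\]
Artificial viscosity gives $\theta=\eps/(\eps+\nu_h)\le1$, a deterministic game has $\theta=0$, and $\theta>1$ means that the noise was underestimated. We call $\theta$ \emph{safe} if
\[
\limsup_{\nu\to0}\ \sup_{[0,T]\times\R^d}\cR^{\theta\nu}[\nabla v^\nu]\le0\qquad\text{for every admissible }(g,T).
\]

\subsection{Main results}
Safety is decided by the following two matrix inequalities:
\begin{align}
\sg D_p^2H&\le0\quad\text{on }\cK,\label{C1}\\
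2\theta\sg D^2_pH&\ge|1-\theta|\,S\quad\text{on }\cK.\label{C2}
\end{align}

\begin{theorem}\label{T.1}
Assume \eqref{A}, and let $(g,T)$ be admissible. The following bounds hold on $[0,T]\times\R^d$, with $C$ independent of $\nu$ and $P$.
\begin{itemize}
\item[(a)] For every $\theta\geq0$, $\cR^\eps[P]\le C(|1-\theta|+\rho)$, and here $C$ is also independent of $\theta$.
\item[(b)] If $\theta\neq1$ and \eqref{C1} holds, then $\cR^\eps[P]\le C(\nu^{1/2}+\rho)$.
\item[(c)] If $\theta\notin\{0,1\}$ and \eqref{C2} holds, then $\cR^\eps[P]\le C(\nu^{1/6}+\rho)$. If in addition $\sg D_p^2H$ is uniformly positive definite on $\cK$, then $\nu^{1/6}$ can be replaced by $\nu^{1/2}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T.2}
Assume \eqref{A} and that $G(x)$ is not the zero matrix for any $x$. Let $\theta\neq1$, and suppose that both \eqref{C1} and \eqref{C2} fail. Then there are an admissible pair $(g,T)$, an open ball $\cO$ and $c_0>0$ such that
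\[
\cR^\eps[P](0,x)\ge c_0\qquad\text{for all }x\in\cO,\text{ whenever }\nu,\rho\le c_0.
\]
\end{theorem}

Together, the two theorems give the criterion.

\begin{corollary}\label{C.1}
Assume \eqref{A} and that $G$ is nowhere the zero matrix. Then $\theta$ is safe if and only if $\theta=1$, or \eqref{C1} holds, or \eqref{C2} holds. In particular, if $H$ is neither convex nor concave in $p$ on $\cK$, then $\theta=1$ is the only safe ratio.
\end{corollary}

\begin{remark}
With a single player, $G\equiv0$ and $H$ is concave, so Theorem \ref{T.1} shows that every $\theta>0$ is safe. A threshold at a positive ratio therefore requires an opponent. For the standard quadratic game with attenuation level $\gamma>1$, the threshold is $\theta=1/(2\gamma^2-1)$ in every dimension; see Example \ref{Ex}.
\end{remark}

PI with artificial viscosity was analyzed in \cite{TTZ} for deterministic control and in \cite{GTZ} for games. For policies, \cite[Corollary 1.2]{GTZ} bounds a Hamiltonian residual in the discrete problem, which still contains the added viscosity. Further results for nonconvex equations concern Newton's method \cite{GGKTZ} and neural approximations \cite{YGK,YK}. In risk-sensitive control, the small noise limit of the values is classical \cite{James}, and optimal policies are known to be robust under perturbations of the drift \cite{DJP}. A change of the noise intensity is not a perturbation of that kind.

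The closest earlier results concern $\theta=0$. Continuous feedbacks need not attain the value of a deterministic game \cite{BS,KS}, so a failure at this endpoint is to be expected. Nearly optimal strategies are built there by other means, such as extremal or proximal aiming \cite{KS,CLS} and stochastic guides \cite{Av}. For smooth approximate feedbacks with one player, see \cite{KV}. We know of no earlier result that exhibits a threshold at a positive noise ratio, or that characterizes the safe ratios.

The mechanism is as follows. Set
\[
\Gamma=\frac{\sg\nu}2\Delta v^\nu,\qquad u=b-G^T\nabla v^\nu .
\]
Relative to $v^\nu$, Player II earns at the rate $|1-\theta|\Gamma$ and pays $\frac12|u|^2$ for deviating from her own computed policy. The quantity $\Gamma$ stays of order one in shock layers. This is the dissipative anomaly studied in \cite{KhS} and, for particles with diffusivity proportional to the viscosity, in \cite{ED}. The issue is the price of holding the state inside a layer against the noise. The main difficulty is to bound this price from below with the sharp constant, with no information on the geometry of the shocks. Proposition \ref{P.trap} does so by comparing the state with a lagging average of its own path. Its auxiliary function is a pathwise relative of the regularizations in \cite{LL,Be}. The constant is attained on weak shocks by reversing the drift relative to the shock, in analogy with the reflection of unstable poles in minimum energy linear control \cite{KwS}.

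Theorem \ref{T.2} uses a specially chosen terminal cost and a short horizon. When $\sg H$ is uniformly convex and \eqref{C2} is strictly reversed, every shock can be exploited.

\begin{theorem}\label{T.3}
Assume \eqref{A}. Suppose that, for some $k_0,\kappa>0$,
\[
k_0I\le\sg D_p^2H\le\kappa S\ \text{ on }\cK,\qquad 2\theta\kappa<|1-\theta|,\qquad R\ge(1+4\kappa)L\|G\|_\infty.
\]
Let $(g,T)$ be admissible.
\begin{itemize}
\item[(a)] If $v^0$ is differentiable in $(0,T)\times\R^d$, then $\limsup_{\nu,\rho\to0}\cR^\eps[P]\le0$, locally uniformly in $[0,T]\times\R^d$.
\item[(b)] Otherwise, there are $t_1\in(0,T)$, an open ball $\cO$ and $c_0>0$ such that $\cR^\eps[P](t_1,\cdot)\ge c_0$ on $\cO$ whenever $\nu,\rho\le c_0$.
\end{itemize}
\end{theorem}

Finally, all these statements apply to the output of PI.

\begin{proposition}\label{P.disc}
Assume \eqref{A} and \eqref{CFL}, and let $(g,T)$ be admissible. Let $n$ be such that $\|V_n-V\|_\infty\le h^2\nu^{-2}$, which holds in particular for $n\ge T/\tau$. Let $P$ be the multilinear interpolant of $\nabla^hV_n$ in $(t,x)$. Then
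\[
|V_n-v^\nu|\le Ch^2\nu^{-2}\ \text{ on the grid},\qquad\|P-\nabla v^\nu\|_\infty\le Ch\nu^{-2}.
\]
\end{proposition}

For instance, take $\eps=0$ and $\nu_h=h^\eta$ with $0<\eta<1/2$; the choice made in \cite[Section 4]{GTZ} for degenerate diffusions has this form. Suppose that $G$ is nowhere zero and $H$ is not convex on $\cK$. For the data of Theorem \ref{T.2}, the computed values converge uniformly to $v^0$ as $h\to0$. The computed policies lose at least $c_0$ on $\cO$ for all small $h$, even if PI is run to termination.

\begin{remark}
Our results are restricted to autonomous games of the form \eqref{SDE} with isotropic noise. They do not cover the smallest monotone viscosity $\nu\sim h$. We do not claim that the rates in Theorem \ref{T.1} are optimal.
\end{remark}

\subsection*{Organization of the paper}
Section \ref{S2} collects a payoff identity and estimates for $v^\nu$. Theorems \ref{T.1}, \ref{T.2} and \ref{T.3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}. Section \ref{S6} treats the discrete policies.

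\section{Preliminaries}\label{S2}

We begin with two standard facts.

\begin{lemma}\label{L.reg}
Let $g$ be smooth and bounded with all its derivatives. If
\[
\|\nabla g\|_\infty+T\sup_\cK|D_xH|\le L,
\]
then $(g,T)$ is admissible. For every admissible pair, $v^\nu$ is smooth and
\begin{equation}\label{reg}
\|D^j_{t,x}v^\nu\|_\infty\le C_j\nu^{1-j}\qquad\text{for }j\ge1.
\end{equation}
In particular, $|\Gamma|\le C$.
\end{lemma}

\begin{proof}
Replace $H(x,p)$ by $H(x,\pi(p))$, where $\pi$ is the projection onto $\overline B_L$. Comparison with translates shows that the solution of the modified equation is $L$-Lipschitz in $x$. It therefore solves \eqref{HJ} and equals $v^\nu$.

For the second claim, $\tilde v(t,x)=\nu^{-1}v^\nu(T+\nu t,\nu x)$ solves
\[
\partial_t\tilde v+H(\nu x,\nabla\tilde v)+\tfrac12\Delta\tilde v=0,\qquad|\nabla\tilde v|\le L.
\]
The derivatives of positive order of its terminal datum are bounded independently of $\nu$. Local parabolic $L^p$ and Schauder estimates \cite{Lie}, applied to the equation for $\nabla\tilde v$ up to the terminal time, bound all derivatives of $\tilde v$ of positive order. Scaling back gives \eqref{reg}.
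\end{proof}

In the rest of this section, $(g,T)$ is admissible. The next identity is the game version of the formula for the hedging error under a misspecified volatility \cite{EJS}.

\begin{lemma}\label{L.pay}
In every play of $P$, the drift of $X$ is
\begin{equation}\label{drift}
F=D_pH(X,\nabla v^\nu)+G(X)u+O(\rho),
\end{equation}
and
\begin{equation}\label{pay}
J-v^\nu(t,x)=\E\int_t^T\Big(|1-\theta|\,\Gamma-\frac12|u|^2\Big)ds+O(\rho T).
\end{equation}
The implied constants depend only on $H_0$.
\end{lemma}

\begin{proof}
By \eqref{env}, $f(X,a)=D_pH_0(X,\nabla v^\nu)+O(\rho)$, which gives \eqref{drift}. Also,
\begin{align*}
c(X,a)+\nabla v^\nu\cdot f(X,a)&=H_0(X,\nabla v^\nu)+O(\rho^2),\\
\nabla v^\nu\cdot Gb-\tfrac12|b|^2&=\tfrac12S[\nabla v^\nu]-\tfrac12|u|^2.
\end{align*}
Apply It\^o's formula to $v^\nu(s,X(s))$, and use \eqref{HJ} and $\frac{\eps-\nu}2\Delta v^\nu=|1-\theta|\Gamma$.
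\end{proof}

We will also use the linearized operator and its diffusion,
\[
\cL=\partial_t+D_pH(x,\nabla v^\nu)\cdot\nabla+\frac\nu2\Delta,\qquad d\bar X=D_pH(\bar X,\nabla v^\nu)\,ds+\sqrt\nu\,dW,\quad\bar X(t)=x.
\]
This is the probabilistic form of the adjoint method of Evans \cite{Ev}. Differentiating \eqref{HJ} gives
\begin{equation}\label{lin}
\cL\,\partial_tv^\nu=0,\qquad\cL\,\nabla v^\nu=-D_xH(x,\nabla v^\nu).
\end{equation}

\begin{lemma}\label{L.semi}
Let $\iota\in\{\pm1\}$ and $k_0\ge0$, and assume $\iota D_p^2H\ge k_0I$ on $\cK$. Then $\iota D^2_{t,x}v^\nu\ge-\Lambda I$, where $\Lambda=C\nu^{-1/2}$ if $k_0=0$, and $\Lambda=C$ if $k_0>0$.
\end{lemma}

\begin{proof}
Let $v_e$, $v_{ee}$ be the derivatives of $v^\nu$ along a unit vector $e\in\R^{1+d}$. By \eqref{reg}, $|v_e|\le C$. By the equation and the smoothness of $g$, $|v_{ee}(T,\cdot)|\le C$. Differentiating \eqref{HJ} twice gives
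\[
-\cL(\iota v_{ee})\ge k_0|\nabla v_e|^2-C|\nabla v_e|-C.
\]
Hence
\[
\iota v_{ee}(t,x)\ge-C+\E\int_t^T\big(k_0|\nabla v_e|^2-C|\nabla v_e|\big)(s,\bar X)\,ds.
\]
This settles the case $k_0>0$. By \eqref{lin}, $\cL(v_e^2)\ge\nu|\nabla v_e|^2-C$, so $\E\int_t^T|\nabla v_e|^2ds\le C/\nu$. The Cauchy--Schwarz inequality then settles the case $k_0=0$.
\end{proof}

\section{Proof of Theorem \ref{T.1}}\label{S3}

The following inequality bounds the time spent in shock layers by the energy of the deviation $u$.

\begin{proposition}\label{P.trap}
Let $(g,T)$ be admissible, let $\theta,\kappa>0$, and assume $\sg D_p^2H\ge\kappa S$ on $\cK$. Then every play of $P$ satisfies
\[
\theta\,\E\int_t^T\Gamma\,ds\le\frac1{4\kappa}\,\E\int_t^T|u|^2ds+C(\nu^{1/6}+\rho).
\]
If $\sg D_p^2H$ is uniformly positive definite on $\cK$, then $\nu^{1/6}$ can be replaced by $\nu^{1/2}$.
\end{proposition}

\begin{proof}
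Let $k_0\ge0$ satisfy $\sg D_p^2H\ge k_0I$ on $\cK$, and put
\begin{equation}\label{phiK}
\phi=\sg v^\nu,\qquad K(y,z)=\sg H(y,\sg z).
\end{equation}
Then $D_zK(x,\nabla\phi)=D_pH(x,\nabla v^\nu)$, and $D_z^2K$ dominates both $\kappa S$ and $k_0I$ on $\cK$. By Lemma \ref{L.semi}, $D^2_{t,x}\phi\ge-\Lambda I$, and we may take $\Lambda\geq1$.

Fix $\delta\in[\nu,1]$ and $\lambda\in[0,1]$ with $k_0+\lambda>0$. Define
\[
K^*(y,w)=\max_{|z|\le L}\Big(z\cdot w-K(y,z)-\frac\lambda2|z|^2\Big).
\]
By strong concavity, the maximizer $Q(y,w)$ is unique and Lipschitz, with Lipschitz constant at most $(k_0+\lambda)^{-1}$ in $w$. Thus $K^*\in C^{1,1}$, and
\begin{equation}\label{Kstar}
D_wK^*=Q,\qquad|D_yK^*|\le C,\qquad D_w^2K^*\le(k_0+\lambda)^{-1}I.
\end{equation}
The maximizer satisfies
\begin{equation}\label{VI}
\big(w-D_zK(y,Q)-\lambda Q\big)\cdot(z-Q)\le0\qquad\text{for all }|z|\le L.
\end{equation}

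Since $|\Gamma|\le C$, times before $t_1=t+\delta$ contribute at most $C\delta$, and we may assume $t_1<T$. On $[t_1,T]$, define a lagging average $Y$ of the path by
\[
\dot Y=w:=\frac{X-Y}\delta,\qquad Y(t_1)=X(t_1).
\]
Then $\delta\,dw=(F-w)\,ds+\sqrt\eps\,dW$ and $w(t_1)=0$. As $F$ is bounded, solving this linear equation gives
\begin{equation}\label{wbound}
\E|w(s)|^2\le C(1+\eps/\delta)\le C.
\end{equation}
Consider the process
\[
\Psi(s)=\phi(s,X)-\phi(s-\delta,Y)-\delta K^*(Y,w).
\]
By \eqref{reg}, $\phi$ is Lipschitz in $(t,x)$ uniformly in $\nu$. Hence $\E|\Psi(s)|\le C\delta$.

We estimate the drifts of the three terms of $\Psi$. Write $z=\nabla\phi(s,X)$ and $Q=Q(Y,w)$. Since $\frac\eps2\Delta\phi=\theta\Gamma$, the drift of $\phi(s,X)$ is
\[
(\partial_t\phi+w\cdot\nabla\phi)(s,X)+z\cdot(F-w)+\theta\Gamma.
\]
Because $(s,X)-(s-\delta,Y)=\delta(1,w)$, the derivative of $\phi(s-\delta,Y)$ is
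\[
(\partial_t\phi+w\cdot\nabla\phi)(s-\delta,Y)\le(\partial_t\phi+w\cdot\nabla\phi)(s,X)+\Lambda\delta(1+|w|^2).
\]
By \eqref{Kstar}, the drift of $\delta K^*(Y,w)$ is at most
\[
Q\cdot(F-w)+C\delta|w|+\frac{d\,\eps}{2\delta(k_0+\lambda)}.
\]
We use this last bound only after integrating and taking expectations. In that form it follows by applying It\^o's formula to mollifications of $K^*$. Combining the three terms with \eqref{wbound}, we obtain
\begin{equation}\label{main}
\E\int_{t_1}^T\big(\theta\Gamma+(z-Q)\cdot(F-w)\big)ds\le C\Big(\Lambda\delta+\frac{\nu}{\delta(k_0+\lambda)}\Big).
\end{equation}

Next, \eqref{drift}, \eqref{VI} and $|X-Y|=\delta|w|$ give
\[
(z-Q)\cdot(F-w)\ge(z-Q)\cdot\big(D_zK(X,z)-D_zK(X,Q)+G(X)u\big)-C(\delta|w|+\lambda+\rho).
\]
Since $D_z^2K\ge\kappa S$, the first term on the right is at least
\[
\kappa\,|G(X)^T(z-Q)|^2+G(X)^T(z-Q)\cdot u\ge-\frac{|u|^2}{4\kappa}.
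\]
Inserting this into \eqref{main} yields
\[
\theta\,\E\int_t^T\Gamma\,ds\le\frac1{4\kappa}\,\E\int_t^T|u|^2ds+C\Big(\Lambda\delta+\frac\nu{\delta(k_0+\lambda)}+\lambda+\rho\Big).
\]
If $k_0=0$, take $\delta=\nu^{2/3}$ and $\lambda=\nu^{1/6}$. If $k_0>0$, take $\delta=\nu^{1/2}$ and $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.1}]
(a) By \eqref{pay} and $|\Gamma|\le C$, we have $J\le v^\nu+C(|1-\theta|+\rho)$. Moreover, $v^\nu$ solves the equation for $v^\eps$ up to the error $|1-\theta|\Gamma$. The comparison principle gives $|v^\nu-v^\eps|\le C|1-\theta|$.

(b) Lemma \ref{L.semi} with $\iota=-\sg$ gives $\Gamma\le C\nu^{1/2}$. Now use \eqref{pay} and \eqref{VV}.

(c) Apply Proposition \ref{P.trap} with $\kappa=|1-\theta|/(2\theta)$, and multiply the inequality by $2\kappa$. This gives
\[
\E\int_t^T\Big(|1-\theta|\Gamma-\frac12|u|^2\Big)ds\le C(\nu^{1/6}+\rho),
\]
with $\nu^{1/2}$ in the uniformly definite case. Again \eqref{pay} and \eqref{VV} finish the proof.
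\end{proof}

\section{Proof of Theorem \ref{T.2}}\label{S4}

The hypotheses of Theorem \ref{T.2} are in force in this section. We first find one direction in which \eqref{C1} and \eqref{C2} fail together.

\begin{lemma}\label{L.dir}
There are $x_0\in\R^d$, $p_0\in B_L$ and a unit vector $\xi$ such that $k:=\sg D_p^2H(x_0,p_0)[\xi]$ and $s_0:=S(x_0)[\xi]$ satisfy
\begin{equation}\label{dir}
k>0,\qquad2\theta k<|1-\theta|\,s_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\sg D_p^2H$ and $M=|1-\theta|S-2\theta N$. By hypothesis, the closed sets $\{N\le0\}$ and $\{M\le0\}$ are proper subsets of $\cK$. They are disjoint, because $M+2\theta N=|1-\theta|S$ is nonnegative and nonzero. As $\cK$ is connected, they do not cover it. So at some point $(x_0,p_0)$, which by continuity we may take with $|p_0|<L$, there are vectors with $N[\xi_1]>0$ and $M[\xi_2]>0$.

Suppose that no vector makes both forms positive at this point, and let $\xi(r)=\xi_1+r\xi_2$. For large $|r|$ we have $M[\xi(r)]>0$, hence $N[\xi(r)]\le0$. The component $(r_-,r_+)$ of $\{r:N[\xi(r)]>0\}$ containing $0$ is therefore bounded. At both endpoints $N[\xi(r_\pm)]=0$ and $M[\xi(r_\pm)]\le0$, so $S\xi(r_\pm)=0$. Thus $S\xi_1=S\xi_2=0$.

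It follows from $M[\xi_2]>0$ that $N[\xi_2]<0<N[\xi_1]$. On the other hand, $D_p^2H[\xi_i]=D_p^2H_0[\xi_i]\le0$ for $i=1,2$, since $H_0$ is concave. This is a contradiction.
\end{proof}

\subsection{A weak shock}
Translate so that $x_0=0$. For a small parameter $\mu>0$, let
\[
T=\mu^3,\qquad g(x)=\sin\Big(p_0\cdot x+\sg\mu\sqrt{(\xi\cdot x)^2+\mu^{10}}\Big).
\]
Since $|\nabla g|\le|p_0|+\mu$, this pair is admissible for small $\mu$ by Lemma \ref{L.reg}. We assume
\[
\nu\le\mu^7,\qquad\rho\le\mu^3,
\]
and write $v=v^\nu$. In the rest of this section, constants may depend on the game, $\theta$, $p_0$ and $\xi$, but not on $\mu$, $\nu$ or $P$.

Errors will be measured by $\omega(x)=\mu^3+|x|$. Any process with bounded drift and noise intensity $\nu$ or $\eps$, started from $x$, satisfies
\begin{equation}\label{mom}
\E\,\omega(X(s))^2\le C\omega(x)^2\qquad\text{up to time }T.
\end{equation}
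Since $T\le\omega$, the time integral of an error $O(\omega)$ along such a process has expectation $O(\omega(x)^2)$.

Let $\zeta(x)=\sg\,(\xi\cdot x)/\sqrt{(\xi\cdot x)^2+\mu^{10}}\in[-1,1]$. Then
\begin{equation}\label{gexp}
g=p_0\cdot x+\sg\mu|\xi\cdot x|+O(\omega^2),\qquad\nabla g=p_0+\mu\zeta\xi+O(\omega),\qquad\nu|\Delta g|\le C\nu\mu^{-4}\le C\omega.
\end{equation}
Put $H_*=H(0,p_0)$ and $w_*=\xi\cdot D_pH(0,p_0)$. If $|r|\le1$, $|p|\le L$ and $p=p_0+\mu r\xi+O(\omega(x))$, Taylor's formula gives
\begin{equation}\label{Tay}
\begin{aligned}
H(x,p)&=H_*+\mu w_*r+\tfrac12\sg k\mu^2r^2+O(\omega),\\
\mu\,\xi\cdot D_pH(x,p)&=\mu w_*+\sg k\mu^2r+O(\omega).
\end{aligned}
\end{equation}
Define
\[
y=\xi\cdot x+w_*(T-t),\qquad\psi=\sg\big(v-p_0\cdot x-(T-t)H_*\big),\qquad q(t,x)=\E\,\zeta(\bar X(T)).
\]
The function $q$ is smooth, $|q|\le1$, and $q(s,\bar X(s))$ is a martingale. The next lemma shows that $v$ has approximately the profile of a Burgers shock near $\{y=0\}$.

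\begin{lemma}\label{L.shock}
On $[0,T]\times\R^d$, we have $\Gamma\ge-C\omega$ and
\begin{gather}
\nabla v=p_0+\mu q\xi+O(\omega),\qquad\cL\psi=\tfrac12k\mu^2q^2+O(\omega),\label{s1}\\
\psi=\mu|y|+\tfrac12k\mu^2(T-t)+O(\omega^2).\label{s2}
\end{gather}
On $[0,T/2]\times\R^d$,
\begin{equation}\label{s3}
\Gamma=\tfrac12k\mu^2(1-q^2)+O(\mu^{-1/2}\omega).
\end{equation}
\end{lemma}

\begin{proof}
Fix $(t,x)$ and write $\zeta_T=\zeta(\bar X(T))$. By \eqref{lin}, $\nabla v(t,x)=\E\nabla g(\bar X(T))+O(T)$. With \eqref{mom} and \eqref{gexp}, this gives the first part of \eqref{s1}. The second part follows from \eqref{Tay} and
\[
\cL\psi=\sg\big(H_*-H(x,\nabla v)+D_pH(x,\nabla v)\cdot(\nabla v-p_0)\big).
\]
By \eqref{lin} and the equation at time $T$,
\[
\partial_tv(t,x)=\E\,\partial_tv(T,\bar X(T))=-H_*-\mu w_*q-\tfrac12\sg k\mu^2\,\E\zeta_T^2+O(\omega).
\]
Since $\Gamma=-\sg(\partial_tv+H(x,\nabla v))$, we get
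\begin{equation}\label{var}
\Gamma=\tfrac12k\mu^2\big(\E\zeta_T^2-q^2\big)+O(\omega).
\end{equation}
As $q^2\le\E\zeta_T^2$, this proves $\Gamma\ge-C\omega$.

Next let $p_\pm=p_0\pm\mu\xi$ and $\ell_\pm=p_\pm\cdot x+(T-t)H(0,p_\pm)$. The function $v-\ell_\pm$ solves a linear equation with diffusion $\frac\nu2\Delta$, bounded drift $\int_0^1D_pH(x,p_\pm+r(\nabla v-p_\pm))\,dr$, and source $H(0,p_\pm)-H(x,p_\pm)=O(\omega)$. At time $T$ we have $\sg(v-\ell_\pm)\ge-C\omega^2$ by \eqref{gexp}. By It\^o's formula and \eqref{mom}, the same bound holds at all times. Expanding $H(0,p_\pm)$ and taking the better sign, we find
\begin{equation}\label{low}
\psi\ge\mu|y|+\tfrac12k\mu^2(T-t)-C\omega^2.
\end{equation}

For the opposite bound, \eqref{gexp} and \eqref{s1} give
\[
\psi(t,x)=\E\Big[\mu|y(T,\bar X(T))|-\tfrac12k\mu^2\int_t^Tq^2\,ds\Big]+O(\omega^2).
\]
By \eqref{Tay}, $\cL(\mu y)=\sg k\mu^2q+O(\omega)$. The martingale part of $\mu y(s,\bar X)$ has $L^2$ norm at most $\mu\sqrt{\nu T}\le\mu^6$. Therefore
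\[
\E\,\mu|y(T,\bar X(T))|\le\mu|y(t,x)|+k\mu^2\,\E\int_t^T|q|\,ds+C\omega^2,
\]
and so
\[
\psi\le\mu|y|+\tfrac12k\mu^2\Big(T-t-\E\int_t^T(1-|q|)^2ds\Big)+C\omega^2.
\]
Together with \eqref{low}, this proves \eqref{s2} and shows that $\E\int_t^T(1-|q|)^2ds\le C\mu^{-2}\omega^2$.

The martingale property gives $\E|q(s,\bar X(s))|\le\E|\zeta_T|\le1$. By Jensen's inequality,
\[
(T-t)\big(1-\E|\zeta_T|\big)^2\le C\mu^{-2}\omega^2.
\]
For $t\le T/2$ it follows that $0\le1-\E\zeta_T^2\le2(1-\E|\zeta_T|)\le C\mu^{-5/2}\omega$. Now \eqref{var} yields \eqref{s3}.
\end{proof}

\subsection{The reply of Player II}

\begin{proof}[Proof of Theorem \ref{T.2}]
Let $\cO$ be the ball of radius $\mu^5$ centered at $-w_*T\xi$, and start at $(0,x)$ with $x\in\cO$. Then $|y(0,x)|\le\mu^5$ and $\omega(x)\le C\mu^3$. Player II uses the feedback $b=G^T\nabla v+u$, where
\[
u=-\frac{2\sg k}{s_0}\,\mu q\,G^T\xi\quad\text{on }[0,T/2],\qquad u=0\quad\text{on }(T/2,T].
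\]
For small $\mu$, $|b|\le(L+1)\|G\|_\infty\le R$. The resulting drift is bounded and continuous on each of the two time intervals. Hence a play exists, by Girsanov's theorem if $\eps>0$ and by Peano's theorem if $\eps=0$.

On $[0,T/2]$, \eqref{s1} and $S(X)[\xi]=s_0+O(\omega)$ give
\[
Gu\cdot\nabla\psi=-2k\mu^2q^2+O(\omega),\qquad\frac12|u|^2=\frac{2k^2}{s_0}\mu^2q^2+O(\omega).
\]
By \eqref{drift} and Lemma \ref{L.shock}, the drift of $\psi(s,X)$ on this interval is
\[
\cL\psi+(\theta-1)\Gamma+Gu\cdot\nabla\psi+O(\rho)=\tfrac12k\mu^2\big(\theta-1-(\theta+2)q^2\big)+O(\mu^{-1/2}\omega).
\]
On the other hand, \eqref{s2} and \eqref{mom} imply
\[
\E\,\psi\big(T/2,X(T/2)\big)-\psi(0,x)\ge-\tfrac12k\mu^2\cdot\tfrac T2-C\mu^6.
\]
Let $\bar q=\frac2T\E\int_0^{T/2}q^2\,ds$. Comparing the last two displays gives
\begin{equation}\label{qbar}
\bar q\le\frac\theta{\theta+2}+C\mu^{1/2}.
\end{equation}

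We now apply \eqref{pay}. The interval $(T/2,T]$ contributes at least $-C\mu^6$, because $\Gamma\ge-C\omega$ and $u=0$ there. Using \eqref{s3} and then \eqref{qbar},
\begin{align*}
J-v^\nu(0,x)&\ge\frac{\mu^5}2\Big(\frac k2|1-\theta|(1-\bar q)-\frac{2k^2}{s_0}\bar q-C\mu^{1/2}\Big)\\
&\ge\frac{\mu^5}2\Big(\frac k{\theta+2}\Big(|1-\theta|-\frac{2\theta k}{s_0}\Big)-C\mu^{1/2}\Big).
\end{align*}
By \eqref{dir}, we can fix $\mu$ so small that the right side is positive. With $\mu$ fixed, $\|v^\nu-v^\eps\|_\infty\to0$ as $\nu\to0$ by \eqref{VV}. The theorem follows.
\end{proof}

\section{Proof of Theorem \ref{T.3}}\label{S5}

Let $\phi^\nu=\sg v^\nu$ for $\nu\ge0$, and let $K$ be as in \eqref{phiK}. By Lemma \ref{L.semi}, \eqref{reg} and \eqref{VV}, the functions $\phi^\nu$ are uniformly semiconvex and uniformly Lipschitz in $(t,x)$, and they converge uniformly to $\phi^0$. Moreover,
\begin{equation}\label{Gam}
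\Gamma=-\partial_t\phi^\nu-K(x,\nabla\phi^\nu),\qquad-C\nu\le\Gamma\le C.
\end{equation}
We use three standard properties of semiconvex functions (see \cite[Chapter 3]{CS}):
\begin{itemize}
\item the subdifferential is the convex hull of the limiting gradients;
\item one-sided directional derivatives are given by its support function;
\item if uniformly semiconvex functions converge to a differentiable function, then their gradients converge locally uniformly.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T.3}]
(a) By \eqref{Gam} and the convergence of the gradients, $\Gamma\to0$ locally uniformly in $(0,T)\times\R^d$. Also $\Gamma$ is bounded, and plays from a bounded set have uniformly bounded second moments. So $\E\int_t^T|\Gamma|\,ds\to0$ uniformly over such plays, and \eqref{pay} and \eqref{VV} apply.

(b) Suppose $\phi^0$ is not differentiable at $(t_0,x_0)$, with $0<t_0<T$. Let $\mathcal C\subset\R\times\overline B_L$ be its subdifferential there. There are at least two limiting gradients $(e,z)$, and each satisfies $e+K(x_0,z)=0$. By the strict convexity of $K$,
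\[
\Gamma_*:=\max_{(e,z)\in\mathcal C}\big(-e-K(x_0,z)\big)>0.
\]
Let $(e_*,z_*)$ be a maximizer, and set
\[
w=D_zK(x_0,z_*),\qquad x_*(t)=x_0+(t-t_0)w,
\]
\[
\psi^\nu=\phi^\nu-\phi^0(t_0,x_0)-e_*(t-t_0)-z_*\cdot(x-x_0).
\]
Optimality gives $e-e_*+w\cdot(z-z_*)\ge0$ on $\mathcal C$, with equality at $(e_*,z_*)$. So the derivative of $\psi^0$ at $(t_0,x_0)$ in the direction $-(1,w)$ is zero. Together with semiconvexity, this yields
\begin{equation}\label{flat}
\psi^0\ge-C\big(|t-t_0|^2+|x-x_0|^2\big),\qquad\psi^0(t,x_*(t))=o(t_0-t)\quad\text{as }t\uparrow t_0.
\end{equation}

Let $r<t_0/3$ be small, $t_1=t_0-2r$, and $\mathcal I=[t_1,t_1+r]$. Let $\cO$ be the ball of radius $r^2$ centered at $x_*(t_1)$. Below, $o(1)$ denotes a quantity that vanishes when first $\nu,\rho\to0$ and then $r\to0$, uniformly in $s\in\mathcal I$ and in the starting point in $\cO$.

Write $G_0=G(x_0)$, $S_0=S(x_0)$, $M=\kappa S_0\geq k_0I$, and $\zeta=\nabla\psi^\nu(s,X)$. Player II uses
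\[
u=-G_0^TS_0^{-1}\big(M\zeta+D_zK(x_0,z_*+\zeta)-w\big)\quad\text{on }\mathcal I,\qquad u=0\quad\text{afterwards}.
\]
The vector in parentheses equals $M'\zeta$ for a symmetric matrix $M'$ with $0\le M'\le2\kappa S_0$. Therefore
\begin{equation}\label{ucost}
|u|^2=|S_0^{-1/2}M'\zeta|^2\le4\kappa^2S_0[\zeta]=4\kappa M[\zeta].
\end{equation}
Since $|\zeta|\le2L$, we get $|b|\le(1+4\kappa)L\|G\|_\infty\le R$, and a play exists as in Section \ref{S4}. On $\mathcal I$, for small $\nu$,
\[
F=w-M\zeta+O(|X-x_0|+\rho),\qquad\E|X-x_0|^2\le Cr^2.
\]

Let $y=X-x_*$. Semiconvexity and \eqref{flat} give
\[
\E[\zeta\cdot y]\ge\E\big[\psi^\nu(s,X)-\psi^\nu(s,x_*(s))-C|y|^2\big]\ge-o(r).
\]
By It\^o's formula, $\frac d{ds}\E\,M^{-1}[y]\le o(r)$ on $\mathcal I$. Hence $\E|y|^2=o(r^2)$. From the Lipschitz bound and \eqref{flat}, we deduce
\begin{equation}\label{small}
\E\,|\psi^\nu(s+jr,X(s)+jrw)|=o(r)\qquad\text{for }j\in\{-1,0,1\}.
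\end{equation}
Let $Z=(\partial_t\psi^\nu+w\cdot\nabla\psi^\nu)(s,X)$. By semiconvexity,
\[
\pm rZ\le\psi^\nu(s\pm r,X\pm rw)-\psi^\nu(s,X)+Cr^2,
\]
so $\E|Z|=o(1)$.

Write $\langle\cdot\rangle=r^{-1}\E\int_{\mathcal I}\cdot\,ds$. The drift of $\psi^\nu(s,X)$ is $Z-M[\zeta]+\theta\Gamma+O(|X-x_0|+\rho)$. By \eqref{small},
\[
\langle M[\zeta]\rangle=\theta\langle\Gamma\rangle+o(1).
\]
Also, \eqref{Gam} and $D_z^2K(x_0,\cdot)\le M$ give
\[
\Gamma\ge\Gamma_*-Z-\tfrac12M[\zeta]-C|X-x_0|.
\]
These two relations imply $\langle\Gamma\rangle\ge2\Gamma_*/(2+\theta)-o(1)$. By \eqref{Gam}, times after $\mathcal I$ contribute at least $-C\nu$ to \eqref{pay}. Using \eqref{ucost} and \eqref{VV}, we conclude that for $x\in\cO$,
\[
J-v^\eps(t_1,x)\ge r\Big(\big(|1-\theta|-2\theta\kappa\big)\frac{2\Gamma_*}{2+\theta}-o(1)\Big).
\]
Fixing $r$ small proves (b).
\end{proof}

We illustrate the results with two quadratic games.

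\begin{ex}\label{Ex}
Let $A=\overline B_{L+1}$, $f=a$, $c=\frac12|a|^2$ and $G=\gamma^{-1}I$, with $\gamma>1$ and $R$ large. Then $H=-\frac12(1-\gamma^{-2})|p|^2$ on $\cK$. Condition \eqref{C1} holds for every $\theta>1$. For $\theta<1$, condition \eqref{C2} reads $2\theta(\gamma^2-1)\ge1-\theta$. Thus
\[
\theta\text{ is safe}\quad\Longleftrightarrow\quad\theta\ge\frac1{2\gamma^2-1}.
\]
In terms of artificial viscosity, this says $\nu_h\le2(\gamma^2-1)\eps$. Below the threshold, Theorem \ref{T.3} applies with $\kappa=\gamma^2-1$, and the policy fails for every admissible pair that produces a shock in $(0,T)\times\R^d$.

Now let $d=2$, $A=[-L-1,L+1]$, $f=(a,0)$, $c=\frac12a^2$ and $G=(0,1)^T$, so that each player steers one coordinate. Then $H=\frac12(p_2^2-p_1^2)$ on $\cK$, and no ratio other than $\theta=1$ is safe.
\end{ex}

\section{The discrete policies}\label{S6}

\begin{proof}[Proof of Proposition \ref{P.disc}]
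All iterates equal $g$ at time $T$. Suppose that $V_n=V$ for $t\ge T-n\tau$. At those times the updated policies realize $H(x,\nabla^hV)$. Since the scheme is explicit, $V_{n+1}=V$ for $t\ge T-(n+1)\tau$. By induction, $V_n=V$ for $n\ge T/\tau$.

Under \eqref{CFL}, one step of \eqref{scheme} is monotone and commutes with the addition of constants. It is therefore nonexpansive in the supremum norm. By Taylor's formula, \eqref{reg} and $\tau\le h^2/\nu$, the consistency error of $v^\nu$ per unit time is at most
\[
C\big(\tau\|\partial_t^2v^\nu\|_\infty+h^2\|D_x^3v^\nu\|_\infty+\nu h^2\|D_x^4v^\nu\|_\infty\big)\le Ch^2\nu^{-2}.
\]
Hence $|V-v^\nu|\le Ch^2\nu^{-2}$ on the grid, and the same bound holds for $V_n$. Taking centered differences gives $|\nabla^hV_n-\nabla v^\nu|\le Ch\nu^{-2}$ on the grid. Finally, $\nabla v^\nu$ is $C\nu^{-1}$-Lipschitz in $(t,x)$. Interpolation thus adds an error of at most $C(h+\tau)\nu^{-1}\le Ch\nu^{-2}$.
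\end{proof}

\begin{thebibliography}{99}

\bibitem{Av} Y. Averboukh, Approximate solutions of continuous-time stochastic games, \emph{SIAM J. Control Optim.} 54 (2016).

\bibitem{BS} N. N. Barabanova and A. I. Subbotin, On continuous evasion strategies in game problems on the encounter of motions, \emph{J. Appl. Math. Mech.} 34 (1970).

\bibitem{Be} P. Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds, \emph{Ann. Sci. \'Ecole Norm. Sup.} 40 (2007).

\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev and A. I. Subbotin, The synthesis of universal feedback pursuit strategies in differential games, \emph{SIAM J. Control Optim.} 35 (1997).

\bibitem{DJP} P. Dupuis, M. R. James and I. Petersen, Robust properties of risk-sensitive control, \emph{Math. Control Signals Systems} 13 (2000).

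\bibitem{EJS} N. El Karoui, M. Jeanblanc-Picqu\'e and S. E. Shreve, Robustness of the Black and Scholes formula, \emph{Math. Finance} 8 (1998).

\bibitem{Ev} L. C. Evans, Adjoint and compensated compactness methods for Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010).

\bibitem{ED} G. L. Eyink and T. D. Drivas, Spontaneous stochasticity and anomalous dissipation for Burgers equation, \emph{J. Stat. Phys.} 158 (2015).

\bibitem{FS} W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989).

\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang, Newton's method and policy iterations for viscous Hamilton--Jacobi equations, arXiv:2611.15678.

\bibitem{GTZ} X. Guo, H. V. Tran and Y. P. Zhang, Policy iteration for nonconvex viscous Hamilton--Jacobi equations, arXiv:2503.02159.

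\bibitem{James} M. R. James, Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games, \emph{Math. Control Signals Systems} 5 (1992).

\bibitem{KhS} K. Khanin and A. Sobolevski, On dynamics of Lagrangian trajectories for Hamilton--Jacobi equations, \emph{Arch. Ration. Mech. Anal.} 219 (2016).

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, \emph{J. Differential Equations} (2024).

\bibitem{KwS} H. Kwakernaak and R. Sivan, \emph{Linear Optimal Control Systems}, Wiley, 1972.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55 (1986).

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

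\bibitem{TTZ} W. Tang, H. V. Tran and Y. P. Zhang, Policy iteration for the deterministic control problems -- a viscosity approach, arXiv:2301.00419.

\bibitem{Tran} H. V. Tran, \emph{Hamilton--Jacobi Equations: Theory and Applications}, Graduate Studies in Mathematics 213, AMS, 2021.

\bibitem{YGK} H. J. Yang, M. Gim and Y. Kim, Solving nonconvex Hamilton--Jacobi--Isaacs equations with PINN-based policy iteration, arXiv:2507.15455.

\bibitem{YK} H. J. Yang and Y. Kim, Finite-difference neural policy iteration for high-dimensional degenerate Hamilton--Jacobi equations, arXiv:2611.28639.

\end{thebibliography}

\end{document}
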